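\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Stability Proof for Device-to-Device Relay-Assisted Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deb, Chaporkar and Karandikar proposed a scheduling and power control policy for cellular networks with mobile relays that reads the queue lengths once every $T$ slots. Their main theorem asserts stability up to a loss of throughput that vanishes as $T$ grows. For their model of bounded IID arrivals and finite ergodic Markov mobility, we give a short proof with no loss for any $T$. The proof sums the one-slot quadratic drift and exchanges the order of two sums. Read on a sample path, the resulting inequality makes every queue rate stable on the whole stability region. Read in expectation, it bounds the average backlog when every queue has positive slack. Positive recurrence then follows for lattice-valued queues and a fixed tie-breaking rule. An example shows that slack in the arrival rates alone does not suffice for these last two conclusions.
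\end{abstract}

\section{Introduction}
In a device-to-device (D2D) relay-assisted cellular network, a mobile station (MS) can send its packets to the base station (BS) directly or through another MS. In \cite{DCK}, Deb, Chaporkar and Karandikar studied such a network with bursty traffic, random-walk mobility and average power constraints. Their policy combines back-pressure \cite{TE} with virtual power queues \cite{NE}, and refreshes the queue lengths every $T$ slots. Their main result \cite[Theorem~2]{DCK} is that it stabilizes the arrival rates lying $\epsilon$ inside the stability region, for all $\epsilon$ above a threshold $c$ that is to vanish as $T\to\infty$. The proof \cite{DCKP} treats IID topologies, then stale queue lengths, and finally compares an IID network with a Markov one. The last step is written out for two topologies.

Policies of this type are known to tolerate both channel memory and stale information. The obstacle in a proof is that the queue lengths are correlated with the current topology. In \cite{NMR,ESP}, the authors computed the drift over a window long enough for the channel to mix, and \cite{ESP} allows infrequent queue updates. In \cite{HN}, the authors used renewal cycles as windows. In \cite{AKR}, the authors used fluid limits. In \cite{BK}, the authors added a correction term to the Lyapunov function; recent versions obtain the correction from the Poisson equation \cite{GHH,HG}. A drift bound in expectation needs a further argument, such as \cite[Theorem~4]{NS}, to give power constraints with probability one. Sample-path analyses have been developed separately in \cite{RBM,NU}.

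This paper removes the obstacle by writing each queue length as the sum of its increments. An increment is bounded, and it is already known when the noise that it multiplies begins. Thus no window has to be chosen, no fluid model derived and no corrected Lyapunov function analysed. Since this step precedes all expectations, one inequality gives both the almost sure and the mean statements.

The closest earlier method is that of Buche and Kushner \cite{BK}, whose correction is built from conditional sums of future noise like (\ref{eq:tail}) below. Summation by parts against a slowly varying weight is also a standard device in stochastic approximation \cite{BMP}. The quadratic drift and the comparison with a stationary policy are classical \cite{TE,NMR}. What we offer is the shorter route, together with the following consequences for the model of \cite{DCK}.
\begin{itemize}
\item For every $T$, each queue is rate stable on the entire stability region, including its boundary.
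\item If every MS has a positive power budget and can sometimes reach the BS when transmitting alone, then the average backlog is $O(T/\epsilon)$ for every $\epsilon>0$. With lattice-valued queues and a fixed tie-breaking rule, the system then enters a positive recurrent class.
\item If some MS never reaches the BS, the backlog can diverge for a fixed $\epsilon>0$ and all $T$.
\end{itemize}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:region} describes the stability region. Section~\ref{sec:policy} proves the main theorem. Section~\ref{sec:example} gives the example, and Section~\ref{sec:con} concludes.

\section{System Model}
\label{sec:model}
Node $0$ is the BS and $[N]=\{1,\dots,N\}$ is the set of MSs. The topology $s(n)$ is an irreducible aperiodic Markov chain on a finite set, with transition matrix $p$ and stationary law $\pi$. This covers both the random walks and the IID topologies of \cite{DCK}. The arrival vectors $A(n)\in[0,A_{\max}]^N$ are IID with mean $\lambda$, and are independent of the topology process.

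An \emph{action} $u=(\ell,I)$ consists of a power vector $\ell$ from a finite set $\mathcal L$ and a vector $I\in\{0,1\}^N$. Link $(i,j)$ uses power $\ell_{ij}\ge0$ and has rate $\mu_{ij}=\mu_{ij}(s,\ell)\ge0$, with $\ell_{ii}=\mu_{ii}=0$. The set $\mathcal L$ includes silence, for which all powers and rates are zero. MS $i$ has an own queue $X_i$, a relay queue $Y_i$, and a virtual queue $U_i$ for its power budget $\overline P_i$. Link $(i,0)$ serves $X_i$ if $I_i=1$ and $Y_i$ otherwise. From an arbitrary fixed $Q(0)$, the vector $Q=(X,Y,U)\in\mathbb R_+^{3N}$ evolves as
\begin{equation}\label{eq:dyn}
Q(n+1)=\big(Q(n)-b(n)\big)^++a(n),
\end{equation}
where the input $a$ and the service $b$ are
\[
\begin{array}{c|c|c}
 & a & b\\ \hline
X_i & A_i & I_i\mu_{i0}+\sum_{j\in[N]}\mu_{ij}\\
Y_i & \sum_{j\in[N]}\mu_{ji} & (1-I_i)\mu_{i0}\\
U_i & \sum_{j=0}^N\ell_{ij} & \overline P_i
\end{array}
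\]
Put $\tilde A=(A,0,0)$ and $\tilde\lambda=(\lambda,0,0)$. Then $a-b=\tilde A-r(s,u)$, where the \emph{net service} $r$ depends only on the topology and the action. We write $r(n)=r(s(n),u(n))$.

Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $|Q|$ is the sum of the entries of $Q$. Choose $B>0$ such that $\|a\|^2+\|b\|^2\le B^2$ for all $s$, $u$ and $A\in[0,A_{\max}]^N$. Since $a,b\ge0$,
\begin{equation}\label{eq:B}
\|r(s,u)\|\le B,\qquad \|Q(n+1)-Q(n)\|\le B.
\end{equation}

\begin{defi}[Rate stability]\label{def:rate}
A policy, which chooses an action in each slot, is rate stable for $\lambda$ if
\begin{equation}\label{eq:rate}
\liminf_{n\to\infty}\frac1n\sum_{k<n}r(k)\ge\tilde\lambda\quad\text{w.p. }1.
\end{equation}
The system stability region $\overline{\mathcal C}$ is the set of $\lambda$ for which some policy is rate stable. A policy is throughput optimal if it is rate stable for all $\lambda\in\overline{\mathcal C}$.
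\end{defi}

The three blocks of (\ref{eq:rate}) are the own-queue, relay-queue and power conditions of \cite[Definition~2]{DCK}. We take the lower limit queue by queue, whereas \cite{DCK} takes it link by link. The two agree when the link averages converge. This convergence is assumed in \cite[Appendix~B]{DCKP}, and is proved below in the setting of Theorem~\ref{thm:main}(c).

We use three textbook facts \cite{Fel,LP}.
\begin{enumerate}
\item[(F1)] Time averages of a bounded function of an IID sequence, or of an irreducible positive recurrent chain, converge w.p.~1 to the stationary mean.
\item[(F2)] A finite irreducible aperiodic chain converges geometrically to its stationary law. Hence
\[
H:=\max_s\sum_{t\ge0}\sum_{s'}|p^t(s,s')-\pi_{s'}|<\infty.
\]
\item[(F3)] In a countable chain, the probability of being at a given transient or null recurrent state at time $n$ tends to zero.
\end{enumerate}

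\section{Description of the System Stability Region}
\label{sec:region}
A stationary randomized policy has, in topology $s$, a mean net service $g(s)$ in the convex hull of the vectors $r(s,u)$. Call any such function $g$ a \emph{profile}, and put $\bar g=\sum_s\pi_sg(s)$. We say that $\lambda$ has \emph{margin} $\delta\ge0$ if some profile satisfies
\begin{equation}\label{eq:margin}
\bar g\ge\tilde\lambda+\delta\mathbf 1,
\end{equation}
where $\mathbf 1$ denotes an all-ones vector. Let $\Lambda$ be the set of $\lambda\ge0$ with margin $0$, and let
\[
\Lambda_\epsilon=\{\lambda\ge0:\lambda+\epsilon\mathbf 1\in\Lambda\}.
\]
The set $\Lambda$ is the region $\Lambda_{IID}$ of \cite[(9)--(13)]{DCK}. There $w_{sk}$ is the probability of the $k$th power vector in topology $s$, and $q_{isk}$ is the conditional probability that $I_i=1$. We count the power on link $(i,0)$, as the constraint \cite[(1)]{DCK} requires.

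\begin{theo}\label{thm:region}
$\overline{\mathcal C}=\Lambda$.
\end{theo}
\begin{IEEEproof}
Let $\lambda\in\overline{\mathcal C}$. Fix a sample path on which (\ref{eq:rate}) holds and each topology $s$ has frequency $\pi_s$. Along a subsequence, the frequencies of the pairs $(s,u)$ converge to numbers $x_{su}$ with $\sum_ux_{su}=\pi_s$. Then $g(s)=\sum_ux_{su}r(s,u)/\pi_s$ is a profile with $\bar g\ge\tilde\lambda$. The reverse inclusion is proved in Theorem~\ref{thm:main}(a).
\end{IEEEproof}

The definition of $\Lambda_\epsilon$ gives slack only to the own queues. The argument of \cite[Appendix~E]{DCKP} takes slack in all $3N$ queues for granted. The next lemma justifies this under a mild condition. Call the network \emph{non-degenerate} if, for each $i$, we have $\overline P_i>0$ and some pair $(s,\ell)$ gives $\mu_{i0}>0$ with all D2D rates zero.

\begin{lem}\label{lem:margin}
In a non-degenerate network there is a constant $\gamma>0$ such that, for all $\epsilon>0$, every $\lambda\in\Lambda_\epsilon$ has margin $\gamma\epsilon$.
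\end{lem}
\begin{IEEEproof}
The vectors $\bar g$ form a convex set $G$, and silence gives $(0,0,\overline P)\in G$. For each $i$, use the power vector in the definition with $I=0$ in its topology, and be silent otherwise. This gives a point of $G$ with zero $X$-block, non-negative $Y$-block and positive $Y_i$-entry. Mix these $N$ points into $(0,0,\overline P)$ with small positive weights. We obtain $z\in G$ with zero $X$-block and all other entries at least some $\kappa\in(0,B]$.

Now let $\bar g\ge(\lambda+\epsilon\mathbf 1,0,0)$. Then $\lambda_i+\epsilon\le B$, so $\theta=\epsilon/(2B)\le1/2$. The point $(1-\theta)\bar g+\theta z\in G$ has $X_i$-entry at least $\lambda_i+\epsilon/2$, and $Y$- and $U$-entries at least $\theta\kappa$. Take $\gamma=\kappa/(2B)$.
\end{IEEEproof}

\section{Stability of the Online Policy}
\label{sec:policy}
Fix $T\ge1$, and let $\hat Q(n)=Q(T\lfloor n/T\rfloor)$ be the most recently recorded queue vector. In slot $n$, the policy $\Delta^T_{RW}$ of \cite[(17)]{DCK} chooses $\ell\in\mathcal L$ to maximize
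\begin{align*}
W={}&\sum_{i,j\in[N]}(\hat X_i-\hat Y_j)\mu_{ij}+\sum_{i\in[N]}\max\{\hat X_i,\hat Y_i\}\mu_{i0}\\
&-\sum_{i\in[N]}\hat U_i\sum_{j=0}^N\ell_{ij}
\end{align*}
in topology $s(n)$. Link $(i,0)$ serves the queue with the larger recorded length. Ties are broken without looking into the future. Since $\max_I\langle\hat Q,r\rangle=W+\sum_i\hat U_i\overline P_i$, the policy maximizes $\langle\hat Q(n),r(s(n),u)\rangle$ over $u$. Hence every profile $g$ satisfies
\begin{equation}\label{eq:mw}
\langle\hat Q(n),\,g(s(n))-r(n)\rangle\le0.
\end{equation}

Let $g$ satisfy (\ref{eq:margin}) with $\delta\ge0$. Define the noise
\[
\xi(k)=\big(\tilde A(k)-\tilde\lambda\big)-\big(g(s(k))-\bar g\big),
\]
which does not depend on the queues or the actions. Define the increments $D(0)=Q(0)$ and $D(m)=Q(m)-Q(m-1)$ for $m\ge1$. By (\ref{eq:B}),
\begin{equation}\label{eq:var}
\sum_{m<n}\|D(m)\|\le\|Q(0)\|+nB.
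\end{equation}

\begin{lem}\label{lem:key}
Under $\Delta^T_{RW}$, on every sample path and for all $n$,
\begin{multline}\label{eq:key}
\|Q(n)\|^2+2\delta\sum_{k<n}|Q(k)|\le\|Q(0)\|^2+4TB^2n\\
+2\sum_{m<n}\Big\langle D(m),\sum_{k=m}^{n-1}\xi(k)\Big\rangle.
\end{multline}
\end{lem}
\begin{IEEEproof}
For numbers $q,a,b\ge0$ we have $((q-b)^++a)^2\le q^2+a^2+b^2+2q(a-b)$. Thus
\[
\|Q(k+1)\|^2-\|Q(k)\|^2\le B^2+2\langle Q(k),\tilde A(k)-r(k)\rangle.
\]
By (\ref{eq:margin}),
\[
\tilde A(k)-r(k)\le\xi(k)-\delta\mathbf 1+g(s(k))-r(k).
\]
By (\ref{eq:mw}) and (\ref{eq:B}),
\begin{align*}
\langle Q(k),g(s(k))-r(k)\rangle&\le2B\|Q(k)-\hat Q(k)\|\\
&\le2(T-1)B^2.
\end{align*}
Since $Q(k)\ge0$, these three bounds give
\begin{multline*}
\|Q(k+1)\|^2-\|Q(k)\|^2+2\delta|Q(k)|\\
\le4TB^2+2\langle Q(k),\xi(k)\rangle.
\end{multline*}
Sum over $k<n$, substitute $Q(k)=\sum_{m\le k}D(m)$ in the last term, and exchange the sums over $k$ and $m$.
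\end{IEEEproof}

\begin{theo}\label{thm:main}
For every $T\ge1$ and every initial state, the following hold under $\Delta^T_{RW}$.
\begin{enumerate}
\item[(a)] If $\lambda\in\Lambda$, then $Q(n)/n\to0$ w.p.~1 and the policy is rate stable. Thus it is throughput optimal.
\item[(b)] If $\lambda$ has margin $\delta>0$, then
\begin{equation}\label{eq:mean}
\limsup_{n\to\infty}\frac1n\sum_{k<n}\E|Q(k)|\le M:=\frac{(2T+H)B^2}{\delta}.
\end{equation}
In a non-degenerate network this applies to all $\epsilon>0$ and $\lambda\in\Lambda_\epsilon$, with $\delta=\gamma\epsilon$.
\item[(c)] Suppose that $\lambda$ has margin $\delta>0$, that ties are broken by a fixed function of $(\hat Q(n),s(n))$, and that all entries of $a$, $b$ and $Q(0)$ are integer multiples of a common unit. Then the Markov chain
\[
Z(n)=\big(Q(n),\hat Q(n),s(n),n\bmod T\big)
\]
enters a positive recurrent class w.p.~1. In each such class the stationary mean of $|Q|$ is at most $M$. The time averages of all link rates, services and powers converge w.p.~1.
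\end{enumerate}
\end{theo}

\begin{IEEEproof}
(a) Take $\delta=0$. By (F1), $\sum_{k<n}\xi(k)=o(n)$ w.p.~1. Hence $\max_{m\le n}\|\sum_{k<m}\xi(k)\|=o(n)$, and the inner sums in (\ref{eq:key}) are $o(n)$ uniformly in $m$. By (\ref{eq:var}), the right side of (\ref{eq:key}) is $o(n^2)$, so $Q(n)/n\to0$. Now (\ref{eq:dyn}) gives $Q(n)\ge\sum_{k<n}(\tilde A(k)-r(k))$, and (\ref{eq:rate}) follows.

(b) Let $\mathcal F_m$ be the history of the slots before $m$, together with $s(m)$. It determines $D(m)$. For $k\ge m$,
\[
\E[\xi(k)\mid\mathcal F_m]=\sum_{s'}\big(\pi_{s'}-p^{k-m}(s(m),s')\big)g(s').
\]
Since $\|g(s')\|\le B$, (F2) yields
\begin{equation}\label{eq:tail}
\Big\|\E\Big[\sum_{k=m}^{n-1}\xi(k)\Bigm|\mathcal F_m\Big]\Big\|\le BH.
\end{equation}
By (\ref{eq:var}), the last term of (\ref{eq:key}) therefore has expectation at most $2BH(\|Q(0)\|+nB)$. Take expectations in (\ref{eq:key}) and divide by $2\delta n$ to obtain (\ref{eq:mean}). The statement about $\Lambda_\epsilon$ is Lemma~\ref{lem:margin}.

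(c) Since $\|Q-\hat Q\|\le TB$, only finitely many states have $|Q|\le x$ for any $x>0$. Let $R$ be the set of positive recurrent states, and let $\rho$ be the probability of never entering $R$. For each $k$,
\[
\rho\le\Pr\big(Z(k)\notin R,\ |Q(k)|\le x\big)+\E|Q(k)|/x.
\]
The first term tends to zero by (F3). Averaging over $k$ and using (\ref{eq:mean}) gives $\rho\le M/x$ for all $x$, so $\rho=0$.

Now start the chain in a positive recurrent class, at a state whose last coordinate is $0$. By (F1), the time-averaged laws of $Z(k)$ converge to the stationary law of that class. Fatou's lemma and (\ref{eq:mean}) bound the stationary mean of $|Q|$ by $M$. Finally, link rates, services and powers are bounded functions of $Z(n)$, so their averages converge by (F1).
\end{IEEEproof}

Theorem~\ref{thm:main} gives \cite[Theorem~2]{DCK} with $c=0$, in both senses of stability used there. Part (a) is rate stability. Part (c) is positive recurrence with finite mean backlog, which is the conclusion drawn in \cite[Appendix~E]{DCKP}. Its hypotheses are ones on which that argument also relies: slack in every queue, a Markov queue process, and finiteness of bounded sets of states. If the chain is irreducible, as \cite{DCKP} takes it to be, part (c) says that the whole chain is positive recurrent. The printed statement in \cite{DCK} names the IID version of the policy, while its proof concerns the random-walk version. Both are covered here.

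We also note that the printed recursions \cite[(2), (3)]{DCK} omit $I_i$ and subtract $\mu_{i0}$ from both queues. Our conclusions about $Q$ and $Z$ hold for those recursions too, after enlarging $B$. Indeed, the estimates use only (\ref{eq:B}) and the inequality $0\le Q(n+1)\le(Q(n)-b(n))^++a(n)$.

\section{A Degenerate Example}
\label{sec:example}
This section shows that the margin in parts (b) and (c) cannot be replaced by $\lambda\in\Lambda_\epsilon$ alone. Take $N=2$, power levels $\{0,1\}$ and $\overline P_1=\overline P_2=1$. In every topology, a link that is the only one powered has rate
\[
\mu_{10}=1,\qquad\mu_{12}=\mu_{21}=2,\qquad\mu_{20}=0.
\]
In all other cases rates are zero. Let $A_2\equiv0$, and let $A_1$ be $3$ with probability $1/4$ and $0$ otherwise. Using link $(2,1)$ in a fraction $0.05$ of the slots and link $(1,0)$ in the rest supports the rates $(0.85,0.1)$. Hence $\lambda=(0.75,0)\in\Lambda_{1/10}$.

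Run $\Delta^T_{RW}$ from empty queues. Then $X_2\equiv0$ and $U_i\le1$. Link $(2,1)$ has weight $-2\hat Y_1-\hat U_2$, so it can be chosen only when $\hat Y_1=0$. Therefore $Y_1\le2T$ at all times. Whenever $\hat X_1>2\hat Y_2+2T$, the weight $2(\hat X_1-\hat Y_2)-\hat U_1$ of link $(1,2)$ exceeds the positive weight $\hat X_1-\hat U_1$ of link $(1,0)$. All other weights are at most zero, so link $(1,2)$ is chosen and $Y_2$ grows by $2$.

The queue $X_1$ grows by at least $1$ in each slot with an arrival, and arbitrarily long runs of such slots occur w.p.~1. So $\hat X_1$ is unbounded. The queue $Y_2$ never decreases, and if it were bounded it would grow by $2$ infinitely often, which is impossible. Thus $Y_2(n)\to\infty$ w.p.~1 for every $T$. The policy is still rate stable by Theorem~\ref{thm:main}(a), but its average backlog is infinite and it never enters a recurrent class.

\section{Conclusions}
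\label{sec:con}
In the model of \cite{DCK}, stale queue lengths add a constant to the one-slot drift, and one exchange of sums handles the memory of the topology. The $T$-step policy is therefore throughput optimal in the sense of Definition~\ref{def:rate} for every $T$. When all queues have margin $\delta>0$, the update period and the memory enter the backlog bound $(2T+H)B^2/\delta$ additively, so $T$ need not be matched to the mixing time of the mobility process.

\end{document}
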